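\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\tb}{\tilde{\bm{\beta}}}
\newcommand{\td}{\tilde{\bm{\delta}}}
\newcommand{\ora}{{\rm ora}}
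\DeclareMathOperator*{\argmin}{argmin}

\title{High-Dimensional Quantile Regression:\\
The Exact Signal Threshold for Oracle Accuracy under Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted $\ell_1$-penalized quantile regression is known to reach the oracle rate $\sqrt{s/n}$, up to smoothing bias, when the covariates are sub-exponential and the nonzero coefficients exceed a large multiple of $\sqrt{\log(p)/n}$. We determine the signal strength that is actually needed, including its constant. For standardized covariates it is $a^*=\kappa^{-1}\sqrt{2\tau(1-\tau)\log(p/s)/n}$, where $\kappa$ is a lower bound on the eigenvalues of the population Hessian. Above $(1+\epsilon)a^*$, a reweighted estimator with tail-adjusted penalty levels differs from the oracle estimator by $o_{\PP}(\sqrt{s/n})$ as soon as $s\log(p/s)=o(n)$. Below $(1-\epsilon)a^*$, no estimator attains the oracle rate uniformly. The covariates may be correlated and need only uniformly integrable second moments, however large $p$ is. The errors may be heteroscedastic, and the bandwidth may be zero. A data-driven tuning rule reaches the same threshold without knowledge of $s$ or $\kappa$ when $s\log p=o(n)$ and $s\le p/\log p$.
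\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} is a standard tool for data with heavy tails or heterogeneous noise. In high dimensions one observes $n$ responses and $p$ covariates, of which only $s$ affect the $\tau$-th conditional quantile. The $\ell_1$-penalized estimator then has error of order $\sqrt{s\log(p)/n}$ \citep{BC11}, whereas an oracle that knows the active set has error of order $\sqrt{s/n}$. Concave penalties \citep{FL01,Z10} are designed to close this gap when the nonzero coefficients are large enough. Early results for the quantile loss are due to \citet{WWL12} and \citet{FXZ14}. The latter compute the oracle estimator by local linear approximation \citep{ZL08} when the signals are of order $\sqrt{s\log(p)/n}$.

\citet{TWZ22} lowered this requirement to $C\sqrt{\log(p)/n}$ by iterating the reweighting step on the convolution-smoothed loss of \citet{FGH21}. Their Theorem~4.3 (we use the arXiv numbering) gives the error $\sqrt{s/n}+h^2$ for sub-exponential covariates and bandwidths $h\gtrsim\sqrt{s\log(p)/n}$. This is the oracle rate when $n\gtrsim s\log^2p$. Their Theorem~4.5 shows that the estimator equals the oracle estimator. It needs sub-Gaussian covariates, a relaxed irrepresentable condition, and $n\gtrsim\max\{s^2\log p,s^{8/3}/\log p\}$. Related results hold for Huber regression \citep{PSZ21} and composite quantile regression \citep{MZ22}. Recently, \citet{JHS26} obtained the oracle property uniformly in $\tau$, for signals of larger order than $\sqrt{s\log(p)/n}$.

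More is known for least squares with light-tailed noise. \citet{BLT18} and \citet{FZ19} work with penalty levels of order $\sqrt{\log(p/s)/n}$, and the latter obtain the oracle rate for signals of that order. \citet{N19,N20} found the exact signal strength at which the oracle rate becomes attainable. His sharp upper bounds require the restricted isometry constant of the design to tend to zero. This is a serious restriction in quantile regression, where heteroscedasticity can keep the Hessian far from a multiple of the identity even for independent covariates. Heavy-tailed covariates are usually handled by truncation under fourth-moment conditions, which yields the rate $\sqrt{s\log(p)/n}$ \citep{SZF20,FWZ21}.

In this paper we find the exact threshold for quantile regression, and we show that the reweighted method attains it without light tails or near-isometry. Let the covariates have second moments at most one, let $\kappa$ bound the eigenvalues of the population Hessian from below, and put
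\begin{equation}\label{astar}
a^*=\frac1\kappa\sqrt{\frac{2\tau(1-\tau)\log(p/s)}{n}}.
\end{equation}
We add to the penalty level of each covariate a term that measures the tail of its column. Assuming only uniformly integrable second moments, we prove the following.
\begin{enumerate}
\item The oracle rate holds when $n\gtrsim s\log(ep/s)$ and the signals are of order $\sqrt{\log(ep/s)/n}$. There is no lower bound on the bandwidth (Theorem~\ref{thm:rate}). Without the added term, the method can be inconsistent under any fixed number of moments.
\item If the signals exceed $(1+\epsilon)a^*$ and $s\log(p/s)=o(n)$, the estimator is within $o_{\PP}(\sqrt{s/n})$ of the oracle estimator. Under slightly stronger growth conditions this remains true with data-driven tuning (Theorem~\ref{thm:main}).
\item The threshold cannot be lowered. The minimax squared error jumps by the factor $2\log(p/s)$ at $a^*$ (Theorem~\ref{thm:minimax}).
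\end{enumerate}

Section~\ref{sec:method} defines the estimator and the tuning rule. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

\medskip\noindent\textbf{Notation:}
We write $t_+=\max(t,0)$, and apply this operation and $|\cdot|$ to vectors entrywise. For a positive definite matrix $\mathbf A$, let $\|\bu\|_{\mathbf A}^2=\bu^\T\mathbf A\bu$. Index sets in subscripts denote subvectors and submatrices, $\be_j$ is the $j$-th basis vector, and $\|\bu\|_{\min}=\min_j|u_j|$. Throughout, $\tau\in(0,1)$ is fixed and $\sigma^2=\tau(1-\tau)$.

\section{Sparse quantile regression: tail-adjusted iterative regularization}\label{sec:method}

\subsection{Model and smoothed loss}

We observe $n$ independent copies $(y_i,\bx_i)$ of $(y,\bx)\in\RR\times\RR^p$, where
\begin{equation}\label{model}
y=\bx^\T\bbeta^*+\varepsilon,\qquad \PP(\varepsilon\le0\mid\bx)=\tau .
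\end{equation}
One coordinate of $\bx$ may be constant. The support $\cS$ of $\bbeta^*$ has size $s\ge1$. Let $\rho_\tau(u)=u\{\tau-\one(u<0)\}$, and let $V$ be a random variable with density $K$, independent of the data. For $h\ge0$, the convolution-smoothed loss is
\[
\hat Q_h(\bbeta)=\frac1n\sum_{i=1}^n\ell_h(y_i-\bx_i^\T\bbeta),\qquad \ell_h(u)=\EE\rho_\tau(u+hV).
\]
The choice $h=0$ gives the usual quantile loss. The oracle estimator $\hb^\ora$ is any minimizer of $\hat Q_h$ over vectors supported on $\cS$.

\subsection{Iterative reweighting with tail-adjusted penalty levels}

Fix a margin $\alpha\in(0,1/20]$. The method has two tuning parameters: $L\ge1$, which plays the role of $\log(p/s)$, and a concavity $\mu>0$. Define
\begin{equation}\label{levels}
\lambda=\sigma\sqrt{\frac{2L}n},\quad B=\alpha\sigma\sqrt{\frac{2n}L},\quad
d_j=\frac1n\sum_{i=1}^n(|x_{ij}|-B)_+,\quad
\lambda_j=(1+3\alpha)\lambda+\frac{3d_j}\alpha .
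\end{equation}
One reweighting step from a point $\bz\in\RR^p$ is
\begin{equation}\label{step}
T_{L,\mu}(\bz)\in\argmin_{\bbeta\in\RR^p}\Big\{\hat Q_h(\bbeta)+\sum_{j=1}^p(\lambda_j-\mu|z_j|)_+|\beta_j|\Big\},
\end{equation}
where any measurable choice of minimizer is allowed. We set $\hb^{(0)}=\mathbf 0$ and $\hb^{(\ell)}=T_{L,\mu}(\hb^{(\ell-1)})$.

If no entry of the design exceeds $B$ in absolute value, this is the algorithm of \citet{TWZ22} with the minimax concave penalty. Otherwise the two differ only through the terms $d_j$, so the same solvers apply. Column-dependent levels go back to \citet{BC11}, who use empirical standard deviations. We use $d_j$ because its variance is $o(1/n)$ under two moments. The covariates in the loss are not truncated, so the adjustment does not disturb model~\eqref{model}.

\subsection{Data-driven tuning}\label{sec:tuning}

The ideal parameters are $L\approx\log(p/s)$ and $\mu\approx\kappa$. We select them by pairwise comparisons, in the spirit of \citet{GL11}. Let $\bar\mu$ be any fixed upper bound on $\kappa$, and put $\nu(L)=(Lpe^{-L}/n)^{1/2}$. Let $\mathcal L$ consist of the integer powers $L$ of $1+\alpha$ with $\log\log p\le L\le2\log p$ and $\nu(L)\le1$. Let $\mathcal M=\{\bar\mu(1-\alpha)^i:i=0,1,\dots,\lfloor\log n\rfloor\}$.

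For $\theta=(L,\mu)\in\mathcal L\times\mathcal M$, let $\hb_\theta$ be the iterate with $\ell=\lceil\alpha^{-1}\log L\rceil$. For a second grid point $\theta'=(L',\mu')$, set
\[
\Delta(\theta,\theta')=
\begin{cases}
\|T_{L',\mu'}(\hb_\theta)-\hb_\theta\|_2,&\mu'\ge\mu,\\[2pt]
\alpha\|\hb_{\theta'}-\hb_\theta\|_2-\|T_{L',\mu}(\hb_{\theta'})-\hb_{\theta'}\|_2,&\mu'<\mu .
\end{cases}
\]
The first line checks that $\hb_\theta$ does not move when the penalty is relaxed further. The second checks that the step with concavity $\mu$ acts on less concave candidates as a contraction towards $\hb_\theta$ would. We choose
\begin{equation}\label{crit}
\hat\theta\in\argmin_\theta{\rm Crit}(\theta),\qquad
{\rm Crit}(\theta)=\nu(L)+\max_{\theta':\,L'\le L}\{\Delta(\theta,\theta')-\nu(L')\}_+ .
\end{equation}
The number of convex programs to be solved is polynomial in $\log(np)$.

\section{Statistical theory}\label{sec:theory}

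We impose the following conditions.
\begin{enumerate}
\item[(C1)] Given $\bx$, the error has a density $f(\cdot\mid\bx)\le f_u$, and $|f(t\mid\bx)-f(0\mid\bx)|\le\omega(|t|)$ for all $t$. Here $\omega$ is bounded and non-decreasing, with $\omega(t)\to0$ as $t\downarrow0$.
\item[(C2)] The kernel $K$ is a symmetric density with a finite second moment.
\item[(C3)] We have $\max_j\EE x_j^2\le1$ and $\Jb:=\EE\{f(0\mid\bx)\bx\bx^\T\}\succeq\kappa\mathbf I_p$ for some $\kappa>0$. There is a non-increasing function $\psi:[0,\infty)\to[0,\infty)$, vanishing at infinity, such that
\[
\sup_{\|\bu\|_\Jb\le1}\EE\big\{(\bx^\T\bu)^2\one(|\bx^\T\bu|>t)\big\}\le\psi(t)\quad\text{for all }t\ge0 .
\]
\end{enumerate}
The smoothing bias is measured by $b_h=h\,\EE\{|V|\omega(h|V|)\}$. Thus $b_0=0$, and $b_h=O(h^2)$ for Lipschitz densities. The positive constants $c$ and $C$ depend only on $\alpha$, $\tau$, $\bar\mu$ and the constants and functions named in the conditions in force. They may change from line to line.

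After the covariates are rescaled, Conditions (B1)--(B3) of \citet{TWZ22} imply (C1)--(C3), with $\kappa=f_l\gamma_p$ in their notation. A bounded moment of any order above two, uniformly over $\|\bu\|_\Jb\le1$, is enough for the tail condition in (C3). We also do not bound $f(0\mid\bx)$ from below pointwise. This admits the model $\varepsilon=(1+|x_2|)\varepsilon_0$ with Gaussian covariates.

\subsection{Oracle rate of convergence under two moments}

Define the shrinkage bias $\Gamma=\|\{(1+5\alpha)\lambda-\mu|\bbeta^*_\cS|\}_+\|_2$. It vanishes when $\|\bbeta_\cS^*\|_{\min}\ge(1+5\alpha)\lambda/\mu$.

\begin{theorem}\label{thm:rate}
Assume (C1)--(C3). There are $c,C>0$ with the following property. If $sL\le cn$, $0\le h\le c$ and $\mu\le(1-\alpha)^2\kappa$, there is a random variable $W\ge0$ with $\EE W\le C(s+pe^{-L})/n$ such that, on the event $\{W\le c\}$,
\begin{equation}\label{rate}
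\|\hb^{(\ell)}-\bbeta^*\|_2\le C\big\{(1-\alpha)^\ell\sqrt s\,\lambda+\Gamma+b_h+\sqrt W\big\}\quad\text{for all }\ell\ge1 .
\end{equation}
Suppose in addition that $\EE\exp(|\bu^\T\bx_\cS|/\upsilon_0)\le2$ for all unit vectors $\bu\in\RR^s$. Then, with $c$ and $C$ also depending on $\upsilon_0$,
\begin{equation}\label{tail}
\PP\{W>C(s+t)/n\}\le e^{-t}+pe^{-L}/s\quad\text{for }0\le t\le n .
\end{equation}
\end{theorem}

Take $L=\log(ep/s)$, $\mu=(1-\alpha)^2\kappa$ and $\ell>\alpha^{-1}\log L$, and suppose $\Gamma=0$. By Markov's inequality, the error is at most $C(\sqrt{ts/n}+b_h)$ with probability at least $1-1/t$, for $1\le t\le cn/s$. The oracle rate therefore needs only $n\gtrsim s\log(ep/s)$ and signals of order $\sqrt{\log(ep/s)/n}$.

With $L=2\log p$, \eqref{rate} and \eqref{tail} recover the $\ell_2$ bound in Theorem~4.3 of \citet{TWZ22}, with the same probability $1-e^{-t}-p^{-1}$. For this, only the active covariates need light tails.

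\begin{remark}[The adjustment is needed]
Let $x_1=1$ and $\bbeta^*=\be_1$. Let $x_2,\dots,x_p$ be independent standardized Student variables with $k\ge3$ degrees of freedom, and take $p=n^{5k}$. Let $\varepsilon$ be integrable and independent of $\bx$, with a bounded continuous density that is positive at zero. Then (C1) and (C3) hold.

For a given row $i$, a given column satisfies $|x_{ij}|>n^4$ and $\max_{i'\ne i}|x_{i'j}|\le n$ with probability at least $cn^{-4k}$. So with probability tending to one every row has such a column. These columns form a square matrix $\mathbf X_0$ with $\|\mathbf X_0\bu\|_1\ge(n^4-n^2)\|\bu\|_1$. For bounded $h$, some $\bz$ with $\|\bz\|_1=O_\PP(n^{-3})$ therefore minimizes every summand of $\hat Q_h$.

Now use a common penalty level $\lambda\asymp\sqrt{\log(p)/n}$. While all weights lie in $[\lambda/2,\lambda]$, the next iterate has $\ell_1$-norm at most $2\|\bz\|_1$, which keeps the weights in that range. Hence all iterates converge to $\mathbf 0$ instead of $\bbeta^*$. Spiky columns defeat basis pursuit in a similar way \citep{LM17}.
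\end{remark}

\subsection{Oracle equivalence at the exact threshold}

We now consider sequences of models in which $p$, $s$, $h$, $\bbeta^*$ and the law of $(\bx,\varepsilon)$ depend on $n$. The constants and functions in the conditions stay fixed.
\begin{enumerate}
\item[(C4)] We have $\Jb\preceq\bar\kappa\mathbf I_p$, $p/s\to\infty$, $s\log(p/s)=o(n)$, $h\to0$ and $b_h=o(\sqrt{s/n})$.
\end{enumerate}
For Lipschitz densities, (C4) allows any bandwidth $0\le h=o\{(s/n)^{1/4}\}$. Let $\bdelta^{\rm lin}$ be the vector supported on $\cS$ with
\begin{equation}\label{lin}
\bdelta^{\rm lin}_\cS=\Jb_{\cS\cS}^{-1}\,\frac1n\sum_{i=1}^n\{\tau-\one(\varepsilon_i\le0)\}\bx_{i,\cS}.
\end{equation}
Its mean squared norm is of exact order $s/n$, and is at most $\sigma^2s/(\kappa^2n)$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4) and $\|\bbeta^*_\cS\|_{\min}\ge(1+11\alpha)a^*$. Then
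\begin{equation}\label{equiv}
\|\hb-\hb^\ora\|_2=o_\PP\big(\sqrt{s/n}\big)\quad\text{and}\quad
\|\hb-\bbeta^*-\bdelta^{\rm lin}\|_2=o_\PP\big(\sqrt{s/n}\big)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $\hb=\hb^{(\ell)}$, with $L=(1+\alpha)\log(p/s)$, $\mu=(1-\alpha)^2\kappa$ and $\ell\ge\alpha^{-1}\log L$.
\item[(ii)] $\hb=\hb_{\hat\theta}$ is selected by \eqref{crit}, and moreover $s\log p=o(n)$ and $s\le p/\log p$.
\end{enumerate}
\end{theorem}

The margin $\alpha$ can be arbitrarily small. Conclusion~\eqref{equiv} is stronger than the oracle rate, because it identifies the error vector of $\hb$ with that of the oracle to first order. In \citet{TWZ22} such a statement is available only through exact equality, which requires $n\gtrsim\max\{s^2\log p,s^{8/3}/\log p\}$. Here $s$ may be nearly linear in $n$, and no irrepresentable-type condition is used.

\subsection{Optimality of the threshold}

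Let $P^\circ$ be the law under which $x_1=1$, the other covariates are independent uniform signs, and $\varepsilon$ is independent of $\bx$ with density $\kappa\exp\{-\kappa\rho_\tau(u)/\sigma^2\}$. Under $P^\circ$ we have $\Jb=\kappa\mathbf I_p$. Let $\mathcal P$ be the class of laws of $(\bx,\varepsilon)$ that satisfy \eqref{model}, (C1), (C3) and $\Jb\preceq\bar\kappa\mathbf I_p$, where $f_u,\omega,\psi,\bar\kappa$ are large enough that $P^\circ\in\mathcal P$. Let $\Theta(a)$ be the set of vectors with exactly $s$ nonzero entries, each of magnitude at least $a$.

Since the errors need not have moments, we use the truncated risk
\[
\mathcal R_{n,M}=\inf_{\hb}\ \sup_{P\in\mathcal P,\ \bbeta^*\in\Theta(a)}\EE\min\big\{\|\hb-\bbeta^*\|_2^2/r_n,\,M\big\}.
\]
We call $r_n$ the \emph{exact minimax risk} if both $\liminf_n\mathcal R_{n,M}$ and $\limsup_n\mathcal R_{n,M}$ tend to one as $M\to\infty$.

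\begin{theorem}\label{thm:minimax}
Let $p/s\to\infty$ and $s\log(p/s)=o(n)$. The exact minimax risk is
\[
r_n=\frac{\tau(1-\tau)}{\kappa^2}\cdot\frac sn\times
\begin{cases}
1,&\text{if }\liminf a/a^*>1,\\
2\log(p/s),&\text{if }\limsup a/a^*<1 .
\end{cases}
\]
Both lower bounds hold even if the law is known to be $P^\circ$.
\end{theorem}

The law $P^\circ$ has sub-Gaussian covariates and a Lipschitz error density. So $a^*$ is also the threshold under such assumptions, and weakening them to (C1) and (C3) costs nothing to first order. Theorem~\ref{thm:minimax} is a quantile counterpart of the phase transition in \citet{N19,N20}.

\section{Discussion}\label{sec:disc}

With tail-adjusted levels, iterative reweighting matches the oracle down to the signal strength at which this becomes impossible for every method. Three limits of this statement should be noted. First, \eqref{equiv} is not exact equality with the oracle estimator, and we make no claim about exact support recovery. Second, $a^*$ is optimal over the class of laws with curvature at least $\kappa$. A particular correlated design may permit weaker signals. Third, under two moments our deviation bound is of Chebyshev type. We do not know whether a polynomial-time method can attain the threshold $a^*$ together with the exponential bound \eqref{tail} when the active covariates are heavy-tailed.

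\appendix

\section{Proofs of Results in Section~\ref{sec:theory}}

By the identity of \citet{K98},
\[
\rho_\tau(v-u)-\rho_\tau(v)=u\{\one(v\le0)-\tau\}+r(v,u),\qquad
r(v,u)=\begin{cases}(u-v)_+,&v>0,\\(v-u)_+,&v\le0.\end{cases}
\]
Write $\EE_V$ and $\PP_V$ for integration over $V$ alone. Put $\xi_i=\PP_V(\varepsilon_i+hV\le0)-\tau$, $\bm m=\EE\xi_1\bx_1$ and $\bw=n^{-1}\sum_i\xi_i\bx_i-\bm m$. Since $\EE V=0$, (C1) gives $|\EE(\xi_i\mid\bx_i)|\le b_h$. Hence
\begin{equation}\label{bias}
|\bm m^\T\bu|\le\psi(0)^{1/2}b_h\|\bu\|_\Jb\quad\text{for all }\bu .
\end{equation}
For a constant $t_0>0$ to be chosen, let
\[
\phi_i(u)=\EE_V\{r(\varepsilon_i+hV,u)\one(|\varepsilon_i+hV|\le t_0)\},\qquad
R_1(\bdelta)=\frac1n\sum_{i=1}^n\phi_i(\bx_i^\T\bdelta).
\]
Define $R_2$ in the same way with the complementary indicator. Then
\begin{equation}\label{decomp}
\hat Q_h(\bbeta^*+\bdelta)-\hat Q_h(\bbeta^*)=(\bw+\bm m)^\T\bdelta+R_1(\bdelta)+R_2(\bdelta).
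\end{equation}
The function $R_2$ is convex, and $0\le R_2(\bdelta)\le n^{-1}\sum_i(|\bx_i^\T\bdelta|-t_0)_+$.

Let $\bar\bx_i$ be $\bx_i$ with the coordinates outside $\cS$ clipped to $[-B,B]$, and let $\bar\bw=n^{-1}\sum_i(\xi_i\bar\bx_i-\EE\xi_i\bar\bx_i)$. Then $|w_j-\bar w_j|\le d_j+\EE d_j$. Note also that $B\lambda=2\alpha\sigma^2$ and $BL/n=\alpha\lambda$.

Fix an accuracy $\eta\in(0,\alpha^2/8]$. The constants $t_0,r_0,c_\eta,C_\eta$ may depend on $\eta$, but $C$ does not. The first two lemmas control the remainder and the score. All lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:quad}
There are $t_0,r_0,c_\eta,C_\eta>0$ such that the following holds if $L\le c_\eta n$ and $h\le c_\eta$. For all $j$, $\EE d_j\le\eta\lambda/2$ and ${\rm var}(d_j)\le\eta/n$. Moreover, there is a random variable $Z\ge0$ with $\EE Z\le(\eta s+C_\eta pe^{-L})/n$ such that
\[
\big|R_1(\bdelta)-\tfrac12\|\bdelta\|_\Jb^2\big|\le\eta\|\bdelta\|_\Jb^2+\sum_{j\notin\cS}(d_j+\eta\lambda)|\delta_j|+Z
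\quad\text{whenever }\|\bdelta\|_\Jb\le r_0 .
\]
\end{lemma}

\begin{lemma}\label{lem:score}
If $b_h\le\alpha\sigma^2/2$, then $\EE\{|\bar w_j|-(1+\alpha)\lambda\}_+^2\le3e^{-L}/n$ for every $j\notin\cS$.
\end{lemma}

We take $c_\eta$ small enough for Lemma~\ref{lem:score} to apply. The iterates will be compared with $\tb=\bbeta^*+\td$, where $\td$ is a possibly random vector supported on $\cS$. As in \citet{BLT18} and \citet{FZ19}, the penalty need not dominate every coordinate of the score, and we pay only for the excess. Define
\begin{align*}
W={}&\|(\bw+\Jb\td)_\cS\|_2^2+\sum_{j\in\cS}\Big\{(3d_j/\alpha-\alpha\lambda)_+^2+(\bar\mu|\tilde\delta_j|-\alpha\lambda)_+^2\Big\}\\
&+\sum_{j\notin\cS}\Big[\{|\bar w_j|-(1+\alpha)\lambda\}_+^2+\{|(\Jb\td)_j|-\alpha\lambda\}_+^2\Big]
+\eta\|\td\|_\Jb^2+R_2(\td)+Z .
\end{align*}
This variable depends on $L$ but not on $\mu$. When the tuning rule is not used, set $\bar\mu=\kappa$. Since $3\EE d_j/\alpha\le\alpha\lambda$, Lemma~\ref{lem:quad} gives
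\begin{equation}\label{dS}
\EE\sum_{j\in\cS}(3d_j/\alpha-\alpha\lambda)_+^2\le9\alpha^{-2}\eta s/n .
\end{equation}

\begin{proposition}\label{prop:step}
After decreasing $c_\eta$ if necessary, let $sL\le c_\eta n$ and $h\le c_\eta$. On the event $\{W\le c_\eta\}$, for all $\mu\le\bar\mu$ and all $\bz$ with $\mu\|\bz-\tb\|_2\le\sqrt\kappa\,r_0/8$,
\begin{align}
\|\hb^\ora-\tb\|_2&\le C(b_h+\sqrt W),\label{p:ora}\\
\|T_{L,\mu}(\mathbf 0)-\tb\|_2&\le\frac{(1+4\alpha)\sqrt s\,\lambda}{(1-\alpha)\kappa}+C(b_h+\sqrt W),\label{p:first}\\
\|T_{L,\mu}(\bz)-\tb\|_2&\le\frac{\mu\|\bz-\tb\|_2+\Gamma}{(1-\alpha)\kappa}+C(b_h+\sqrt W).\label{p:step}
\end{align}
On the same event, if $\mu\le(1-\alpha)^2\kappa$, then for all $\ell\ge1$,
\begin{equation}\label{p:iter}
\|\hb^{(\ell)}-\tb\|_2\le C\big\{(1-\alpha)^\ell\sqrt s\,\lambda+\Gamma+b_h+\sqrt W\big\}.
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:lin}
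Assume (C1)--(C4), take $\td=\bdelta^{\rm lin}$, and let $L_n\to\infty$. For all large $n$ and all $L\in[L_n,c_\eta n/s]$, we have $\EE W\le(C\eta s+C_\eta pe^{-L})/n$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:step}}

Because $\eta\|\td\|_\Jb^2\le W\le c_\eta$, we may assume $\|\td\|_\Jb\le r_0/2$. For now let $\bz$ be arbitrary. Write $q_j=(\lambda_j-\mu|z_j|)_+$, let $F$ be the objective in \eqref{step}, and put
\[
A=\big(\|\bm q_\cS\|_2^2+\mu^2\|\bz_{\cS^{\rm c}}\|_2^2\big)^{1/2}.
\]

\medskip\noindent{\sc Step 1: A local inequality.}
We localize as in \citet{FLSZ18}. Let $\bD=t\{T_{L,\mu}(\bz)-\tb\}$, where $t$ is the largest number in $(0,1]$ for which $\|\bD\|_\Jb\le r_0/2$. Set $\bdelta_1=\td+\bD$ and $\bdelta_2=\td+(1-\alpha)\bD$. The convex function $F$ is non-increasing along the segment from $\tb$ to its minimizer. Therefore $F(\bbeta^*+\bdelta_1)\le F(\bbeta^*+\bdelta_2)$.

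We expand this inequality by \eqref{decomp} and apply Lemma~\ref{lem:quad} at both points. We have
\[
\tfrac12\|\bdelta_1\|_\Jb^2-\tfrac12\|\bdelta_2\|_\Jb^2=\alpha\td^\T\Jb\bD+\alpha(1-\alpha/2)\|\bD\|_\Jb^2
\]
and $\|\bdelta_1\|_\Jb^2+\|\bdelta_2\|_\Jb^2\le4\|\td\|_\Jb^2+4\|\bD\|_\Jb^2$. Since $\bdelta_2=(1-\alpha)\bdelta_1+\alpha\td$ and $R_2$ is convex and non-negative, $R_2(\bdelta_1)-R_2(\bdelta_2)\ge-\alpha R_2(\td)$. The difference of the penalties is at least $\alpha\sum_{j\notin\cS}q_j|D_j|-\alpha\sum_{j\in\cS}q_j|D_j|$. Dividing by $\alpha$, and using $4\eta/\alpha\le\alpha/2$ and \eqref{bias}, we get
\begin{align*}
(1-\alpha)\|\bD\|_\Jb^2\le{}&\sum_{j\in\cS}\big\{|(\bw+\Jb\td)_j|+q_j\big\}|D_j|+Cb_h\|\bD\|_\Jb+CW\\
&+\sum_{j\notin\cS}\Big\{|w_j|+|(\Jb\td)_j|+\frac2\alpha(d_j+\eta\lambda)-q_j\Big\}|D_j| .
\end{align*}
For $j\notin\cS$ we have $|w_j|\le|\bar w_j|+d_j+\eta\lambda/2$ and $q_j\ge\lambda_j-\mu|z_j|$. Also $\eta/2+2\eta/\alpha\le\alpha$. By \eqref{levels}, the expression in the last braces is at most
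\[
\{|\bar w_j|-(1+\alpha)\lambda\}_++\{|(\Jb\td)_j|-\alpha\lambda\}_++\mu|z_j| .
\]
The Cauchy--Schwarz inequality now gives
$(1-\alpha)\|\bD\|_\Jb^2\le(A+C\sqrt W)\|\bD\|_2+Cb_h\|\bD\|_\Jb+CW$.
Solving this with $\|\bD\|_2\le\kappa^{-1/2}\|\bD\|_\Jb$ yields
\[
\|\bD\|_\Jb\le\frac A{(1-\alpha)\sqrt\kappa}+C(b_h+\sqrt W).
\]
If $A\le\sqrt\kappa\,r_0/4$ and $c_\eta$ is small, the right side is less than $r_0/2$. Then $t=1$, and
\begin{equation}\label{Abound}
\|T_{L,\mu}(\bz)-\tb\|_2\le\frac A{(1-\alpha)\kappa}+C(b_h+\sqrt W).
\end{equation}
The same argument applies to $\hb^\ora$, with no penalty, $\bD_{\cS^{\rm c}}=\mathbf 0$ and $A=0$. This proves \eqref{p:ora}.

\medskip\noindent{\sc Step 2: Bounding the weights.}
For $j\in\cS$ we have $\lambda_j\le(1+4\alpha)\lambda+(3d_j/\alpha-\alpha\lambda)_+$. So $A\le(1+4\alpha)\sqrt s\lambda+\sqrt W$ when $\bz=\mathbf 0$. For general $\bz$, the bound $|z_j|\ge|\beta_j^*|-|\tilde\delta_j|-|z_j-\tilde\beta_j|$ gives
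\[
q_j\le\mu|z_j-\tilde\beta_j|+\{(1+5\alpha)\lambda-\mu|\beta_j^*|\}_++(3d_j/\alpha-\alpha\lambda)_++(\bar\mu|\tilde\delta_j|-\alpha\lambda)_+ .
\]
As $\tb_{\cS^{\rm c}}=\mathbf 0$, it follows that $A\le\mu\|\bz-\tb\|_2+\Gamma+2\sqrt W$. Since $\Gamma\le2\sqrt s\lambda$, in both cases $A\le\sqrt\kappa\,r_0/4$ for small $c_\eta$. Then \eqref{Abound} proves \eqref{p:first} and \eqref{p:step}.

\medskip\noindent{\sc Step 3: Iteration.}
If $\mu\le(1-\alpha)^2\kappa$, the coefficient of $\|\bz-\tb\|_2$ in \eqref{p:step} is at most $1-\alpha$. By induction,
\[
\|\hb^{(\ell)}-\tb\|_2\le(1-\alpha)^{\ell-1}\|\hb^{(1)}-\tb\|_2+\alpha^{-1}C(\Gamma+b_h+\sqrt W).
\]
For small $c_\eta$, this bound and \eqref{p:first} keep every iterate in the region where \eqref{p:step} applies. So the induction continues, and \eqref{p:iter} follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Take $\eta=\alpha^2/8$ and $\td=\mathbf 0$. Then \eqref{rate} is \eqref{p:iter}. The bound on $\EE W$ follows from $\EE\|\bw_\cS\|_2^2\le s/n$, \eqref{dS}, and Lemmas~\ref{lem:quad} and \ref{lem:score}.

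Now let $\bx_\cS$ be sub-exponential. We use the vector $\bg$ and the decomposition $Z=Z_++Z_-$ from the proof of Lemma~\ref{lem:quad}. Both $\bw_\cS$ and $\bg_\cS$ are averages of independent centered vectors with uniformly sub-exponential marginals. Bernstein's inequality on a $1/2$-net of the sphere shows that each has norm at most $C\{\sqrt{(s+u)/n}+(s+u)/n\}$ with probability at least $1-e^{-u}$. Integrating over $u\ge t$ gives, for $t\le n$,
\[
\EE\{\|\bw_\cS\|_2^2-C(s+t)/n\}_++\EE\{\|\bg_\cS\|_2^2-C(s+t)/n\}_+\le Ce^{-t}/n .
\]
By \eqref{compare} with $G(z)=\{z-C(s+t)/n\}_+$, we obtain $\EE\{Z_\pm-C(s+t)/n\}_+\le C(e^{-t}+pe^{-L})/n$.

For $j\in\cS$ we have $\EE\exp\{(|x_j|-B)_+/\upsilon_0\}\le1+2e^{-B/\upsilon_0}$. Recall that $\lambda=2\alpha\sigma^2/B$ and $n\lambda=\sigma\sqrt{2nL}$. If $n/L$ is large enough, then for all $z\ge0$,
\[
\PP(d_j>\alpha^2\lambda/3+z)\le\exp\big\{2ne^{-B/\upsilon_0}-n(\alpha^2\lambda/3+z)/\upsilon_0\big\}\le e^{-L-nz/\upsilon_0}.
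\]
So the left side of \eqref{dS} is at most $Cse^{-L}/n^2\le Ce^{-L}/n$. Together with Lemma~\ref{lem:score}, these bounds give $\EE\{W-C(s+t)/n\}_+\le C(e^{-t}+pe^{-L})/n$. Markov's inequality at level $Cs/n$ proves \eqref{tail}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\td=\bdelta^{\rm lin}$, and write $L_*=\log(p/s)$, so that $\lambda=\kappa a^*\sqrt{L/L_*}$. For $\alpha\le1/20$ we have $(1-\alpha)^3(1+11\alpha)\ge(1+5\alpha)(1+\alpha)$. The signal condition therefore implies
\begin{equation}\label{Gzero}
\Gamma=0\quad\text{whenever }L\le(1+\alpha)^2L_*\text{ and }\mu\ge(1-\alpha)^3\kappa .
\end{equation}
Also, $\ell\ge\alpha^{-1}\log L$ implies $(1-\alpha)^\ell\sqrt s\lambda\le\sqrt{s/(nL)}$.

\medskip\noindent{\sc Part (i).}
Here $pe^{-L}=o(s)$. By Lemma~\ref{lem:lin}, $W\le\eta^{1/2}s/n$ with probability at least $1-C\eta^{1/2}-o(1)$. On this event and for large $n$, \eqref{p:ora} and \eqref{p:iter} place both $\hb^\ora$ and $\hb^{(\ell)}$ within $C\eta^{1/4}\sqrt{s/n}$ of $\tb$. Neither estimator depends on $\eta$, so letting $\eta\downarrow0$ proves \eqref{equiv}.

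\medskip\noindent{\sc Part (ii), Step 1: Simultaneous control on the grid.}
It suffices to compare $\hb_{\hat\theta}$ with $\tb$. Let $L^\circ$ be the smallest power of $1+\alpha$ that is at least $(1+\alpha)L_*$. Let $\mu^\circ$ be the largest element of $\mathcal M$ not exceeding $(1-\alpha)^2\kappa$. Then $\nu(L^\circ)=o(\sqrt{s/n})$. For large $n$, the point $\theta^\circ=(L^\circ,\mu^\circ)$ belongs to the grid and satisfies both inequalities in \eqref{Gzero}.

Write $W_L$ for $W$. Lemma~\ref{lem:lin} gives $\EE W_L\le C\eta s/n+C_\eta\nu(L)^2/L$ for all $L\in\mathcal L$. We have $|\mathcal L|=O(\log\log p)$ and $\sum_{L\in\mathcal L}1/L\to0$, so $\max_LW_L=o_\PP(1)$. Call a candidate $\hb_\theta$ \emph{regular} if its concavity is at most $\mu^\circ$. By \eqref{p:iter} and $s\log p=o(n)$, the regular candidates are uniformly within $o_\PP(1)$ of $\tb$. With probability tending to one, \eqref{p:step} therefore applies to all of them, at every grid point.

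For $L\le L_*$ we have $\nu(L)^2\ge Ls/n$, and at most two points of $\mathcal L$ lie in $(L_*,L^\circ]$. Markov's inequality gives
\[
\sum_{L\in\mathcal L,\,L\le L^\circ}\PP\big[W_L>\eta^{1/2}\{s/n+\nu(L)^2\}\big]\le C\eta^{1/2}+C_\eta\sum_{L\in\mathcal L}\frac1L=C\eta^{1/2}+o(1).
\]
Put $\zeta(L)=\eta^{1/4}\{\sqrt{s/n}+\nu(L)\}$, which is decreasing in $L\ge1$. By \eqref{p:step}, \eqref{p:iter} and \eqref{Gzero}, the following holds with probability at least $1-C\eta^{1/2}-o(1)$. For all grid points with $L\le L^\circ$ and $\mu\ge\mu^\circ$, and all regular candidates $\bz$,
\begin{align}
\|\hb_{(L,\mu^\circ)}-\tb\|_2&\le C\zeta(L),\label{g1}\\
\|T_{L,\mu}(\bz)-\bz\|_2&\le C\|\bz-\tb\|_2+C\zeta(L),\label{g2}\\
\alpha\|\bz-\tb\|_2&\le\|T_{L,\mu^\circ}(\bz)-\bz\|_2+C\zeta(L).\label{g3}
\end{align}
We work on this event.

\medskip\noindent{\sc Step 2: The criterion is small at $\theta^\circ$.}
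Let $L'\le L^\circ$. Then $\Delta(\theta^\circ,\theta')\le C\zeta(L')$. For $\mu'\ge\mu^\circ$ this follows from \eqref{g1} and \eqref{g2}. For $\mu'<\mu^\circ$ it follows from \eqref{g1} and from \eqref{g3} with $\bz=\hb_{\theta'}$. Take $\eta$ so small that $C\eta^{1/4}\le1$, and put $\epsilon_n=\eta^{1/4}\sqrt{s/n}$. For large $n$ we obtain ${\rm Crit}(\hat\theta)\le{\rm Crit}(\theta^\circ)\le C\epsilon_n$.

\medskip\noindent{\sc Step 3: A small criterion implies a small error.}
Write $\hat\theta=(\hat L,\hat\mu)$, and take $\theta'=(L',\mu^\circ)$ with $L'=\min(\hat L,L^\circ)$. By Step~2, each of $\nu(L')$, $\zeta(L')$ and $\Delta(\hat\theta,\theta')$ is at most $C\epsilon_n$.

If $\hat\mu\le\mu^\circ$, then $\hb_{\hat\theta}$ is regular, and \eqref{g3} gives $\alpha\|\hb_{\hat\theta}-\tb\|_2\le\Delta(\hat\theta,\theta')+C\epsilon_n$. If $\hat\mu>\mu^\circ$, then \eqref{g1} and \eqref{g2} give $\|\hb_{\theta'}-\tb\|_2\le C\epsilon_n$ and
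\[
\alpha\|\hb_{\hat\theta}-\hb_{\theta'}\|_2=\Delta(\hat\theta,\theta')+\|T_{L',\hat\mu}(\hb_{\theta'})-\hb_{\theta'}\|_2\le C\epsilon_n .
\]
In both cases $\|\hb_{\hat\theta}-\tb\|_2\le C\epsilon_n$. Letting $\eta\downarrow0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

{\sc Upper bounds.}
Take $h=0$. The preceding results hold along every sequence of models in $\mathcal P\times\Theta(a)$, and hence uniformly. If $\liminf a/a^*>1$, use Theorem~\ref{thm:main}(i) with small $\alpha$, together with $\EE\|\bdelta^{\rm lin}\|_2^2\le r_n$. In the other case $r_n=s(a^*)^2$. Then \eqref{p:first}, with $\td=\mathbf 0$ and $L=L_*$, gives
\[
\|\hb^{(1)}-\bbeta^*\|_2\le\Big\{\frac{1+4\alpha}{1-\alpha}+o_\PP(1)\Big\}\sqrt{r_n},
\]
and $\alpha$ is arbitrary.

\medskip\noindent{\sc Lower bound below the threshold.}
We work under $P^\circ$ with the classical block prior; see, e.g., \citet{SC16}. Fix $\eta\in(0,1)$ and $\vartheta\in(\limsup a/a^*,1)$, and put $a'=\vartheta a^*$. Take $s$ disjoint blocks of size $k=\lfloor(p-1)/s\rfloor$ in $\{2,\dots,p\}$. Independently in each block, place the value $a'$ at one uniformly chosen position.

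Fix a block, condition on the positions in the others, and subtract their contribution from the responses. Let $P_j$ be the resulting law of the data when the position is $j$, and let $P_0$ be the law with no signal. Under $P_j$,
\[
\Lambda_j:=\log\frac{{\rm d}P_j}{{\rm d}P_0}=\frac\kappa{\sigma^2}\sum_{i=1}^n\{\rho_\tau(\varepsilon_i+a'x_{ij})-\rho_\tau(\varepsilon_i)\}.
\]
The error density is at most $\kappa$. By Knight's identity, $\Lambda_j$ has mean at most $n\kappa^2a'^2/(2\sigma^2)=\vartheta^2L_*$. Its variance is at most $2L_*/\sigma^2$. Hence $P_j(\Lambda_j>\vartheta L_*)\to0$, uniformly in $j$.

Let $\hat\bz\in\RR^k$ be the restriction of any estimator to the block, and let $H=\{j:\|\hat\bz-a'\be_j\|_2^2<(1-\eta)a'^2\}$. If $H$ is nonempty, the average of $\|\hat\bz-a'\be_j\|_2^2$ over $H$ is at least $(1-1/|H|)a'^2$. So $|H|\le1/\eta$, and
\[
\frac1k\sum_jP_j(j\in H)\le o(1)+\frac{e^{\vartheta L_*}}k\sum_jP_0(j\in H)\le o(1)+\frac{e^{\vartheta L_*}}{k\eta}\to0 .
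\]
Thus the expected fraction of blocks with squared error at least $(1-\eta)a'^2$ tends to one. For $M\ge1$ this gives $\liminf_n\mathcal R_{n,M}\ge(1-\eta)\vartheta^2$. Let $\eta\downarrow0$ and $\vartheta\uparrow1$.

\medskip\noindent{\sc Lower bound above the threshold.}
Again work under $P^\circ$, and fix the support. Put $l^2=M\sigma^2/(\kappa^2n)$. Draw the nonzero coefficients independently from the squared-cosine density on $[a,a+l]$, whose Fisher information is $4\pi^2/l^2$. Projecting an estimator onto the support of this prior does not increase its loss, and makes the loss at most $sl^2=Mr_n$. So the truncation can be ignored.

The sample carries Fisher information $n\kappa^2/\sigma^2$ about each coefficient when the others are given. The van Trees inequality \citep{GL95} bounds the Bayes squared error from below by the reciprocal of the sum of these two informations. Summing over the $s$ coordinates gives $\mathcal R_{n,M}\ge(1+4\pi^2/M)^{-1}$. \qed

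\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:quad}}

We choose $t_0$ first, and then $r_0$ and $c_\eta$. Since $J_{jj}\le f_u$, (C3) gives $\EE\{x_j^2\one(|x_j|>B)\}\le\psi_B:=f_u\psi(B/\sqrt{f_u})$. Hence $\EE d_j\le\psi_B/B=\psi_B\lambda/(2\alpha\sigma^2)$ and ${\rm var}(d_j)\le\psi_B/n$. The first claim follows, because $B$ is large when $c_\eta$ is small.

\medskip\noindent{\sc Step 1: The mean.}
On $[-t_0,t_0]$, the conditional density of $\varepsilon+hV$ differs from $f(0\mid\bx)$ by at most $\EE\omega(t_0+h|V|)$. Moreover, $\int_{-t_0}^{t_0}r(v,u)\,{\rm d}v=\{u^2-(|u|-t_0)_+^2\}/2$. For $\|\bdelta\|_\Jb\le r_0$ it follows that
\begin{equation}\label{mean}
\big|\EE R_1(\bdelta)-\tfrac12\|\bdelta\|_\Jb^2\big|\le\tfrac12\big\{\psi(0)\,\EE\omega(t_0+h|V|)+f_u\psi(t_0/r_0)\big\}\|\bdelta\|_\Jb^2\le\frac\eta2\|\bdelta\|_\Jb^2,
\end{equation}
provided that $t_0$, $h$ and $r_0/t_0$ are small enough.

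\medskip\noindent{\sc Step 2: Clipping.}
The function $\phi_i$ vanishes at zero and is Lipschitz with constant $\chi_i=\PP_V(|\varepsilon_i+hV|\le t_0)\le1$. Here $\EE(\chi_i\mid\bx_i)\le2f_ut_0$. Let $\bar R(\bdelta)=n^{-1}\sum_i\phi_i(\bar\bx_i^\T\bdelta)$. Then
\begin{equation}\label{clip}
|R_1(\bdelta)-\bar R(\bdelta)|\le\sum_{j\notin\cS}d_j|\delta_j|,\qquad
|\EE R_1(\bdelta)-\EE\bar R(\bdelta)|\le\frac{\eta\lambda}2\|\bdelta_{\cS^{\rm c}}\|_1 .
\end{equation}
Define
\[
\Pi(\bdelta)=\frac{\eta\kappa}2\|\bdelta\|_2^2+\frac{\eta\lambda}2\|\bdelta_{\cS^{\rm c}}\|_1,\qquad
Z_\pm=\sup_{\bdelta\in\RR^p}\big[\pm\{\bar R(\bdelta)-\EE\bar R(\bdelta)\}-\Pi(\bdelta)\big]\ge0 .
\]
By \eqref{mean} and \eqref{clip}, the inequality in the lemma holds with $Z=Z_++Z_-$.

\medskip\noindent{\sc Step 3: The fluctuation.}
Let $G$ be convex and non-decreasing, and let $e_1,\dots,e_n$ be independent Rademacher signs. Symmetrization gives
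\[
\EE G(Z_\pm)\le\EE G\Big(\sup_{\bdelta}\Big\{\frac2n\sum_{i=1}^ne_i\phi_i(\bar\bx_i^\T\bdelta)-\Pi(\bdelta)\Big\}\Big).
\]
We use the following inequality from the proof of Theorem~4.12 in \citet{LT91}. If $U\subset\RR^2$ is bounded and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then
\[
\EE G\Big(\sup_{(u,v)\in U}\{u+e_1\varphi(v)\}\Big)\le\EE G\Big(\sup_{(u,v)\in U}\{u+e_1v\}\Big).
\]
Condition on the data and apply this to one sign at a time, absorbing $\Pi$ into $u$ as in \citet{MZ03}. Do so first on finite subsets of $\mathbb Q^p$ containing $\mathbf 0$, and then use monotone convergence. We keep the factors $\chi_i$, following the proof of Proposition~4.2 in \citet{TWZ22}. With $\bg=n^{-1}\sum_ie_i\chi_i\bar\bx_i$, the result is
\begin{equation}\label{compare}
\EE G(Z_\pm)\le\EE G\Big(\sup_{\bdelta}\{2\bg^\T\bdelta-\Pi(\bdelta)\}\Big)
=\EE G\Big(\frac2{\eta\kappa}\Big\{\|\bg_\cS\|_2^2+\sum_{j\notin\cS}(|g_j|-\eta\lambda/4)_+^2\Big\}\Big).
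\end{equation}

We have $\EE\|\bg_\cS\|_2^2\le2f_ut_0s/n$. For $j\notin\cS$, the variable $Y=e_1\chi_1\bar x_{1j}$ is centered, with $|Y|\le B$ and $\EE Y^2\le2f_ut_0$. Put $k=8\alpha/\eta$. Then
\[
n\log\EE e^{\pm kY/B}\le\frac{nf_ut_0k^2e^k}{B^2}=\frac{f_ut_0k^2e^k}{2\alpha^2\sigma^2}\,L\le L
\]
for small $t_0$. Since $nk\eta\lambda/(4B)=2L$, Chernoff's bound gives $\PP\{|g_j|>(1+u)\eta\lambda/4\}\le2e^{-L-2Lu}$ for $u\ge0$. Integration yields $\EE(|g_j|-\eta\lambda/4)_+^2\le e^{-L}/n$. Finally take $G(z)=z$ in \eqref{compare}, and require $t_0\le\eta^2\kappa/(8f_u)$. This gives the bound on $\EE Z$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Since $-\tau\le\xi_i\le1-\tau$, we have $\xi_i^2\le\sigma^2+(1-2\tau)\xi_i$. So the centered summands of $\bar w_j$ have variance at most $\sigma^2+b_h\le\sigma^2(1+\alpha/2)$, and they are bounded by $2B$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
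\[
|\bar w_j|\le\sigma\sqrt{(2+\alpha)t/n}+2Bt/(3n).
\]
For $t=L(1+u)$ with $u\ge0$, the right side is at most $(1+u)(1+\alpha/4+2\alpha/3)\lambda\le(1+u)(1+\alpha)\lambda$. Integrating over $u$ bounds the expectation in the lemma by $4(1+\alpha)^2\lambda^2e^{-L}/L^2\le3e^{-L}/n$. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}

In view of \eqref{dS} and Lemmas~\ref{lem:quad} and \ref{lem:score}, only the terms of $W$ that involve $\td$ remain. Let $\xi_i^0=\one(\varepsilon_i\le0)-\tau$ and $\bw^0=n^{-1}\sum_i\xi_i^0\bx_i$, so that $\td_\cS=-\Jb_{\cS\cS}^{-1}\bw^0_\cS$. We identify vectors in $\RR^\cS$ with their extensions by zero.

Let $\mathcal U$ be the family of variables $(k^{-1/2}\sum_{i\le k}\xi_i^0\bx_i^\T\bu)^2$, over all $k\ge1$, all $\|\bu\|_\Jb\le1$ and all models in the sequence. This family is uniformly integrable. To see this, split each summand according to whether $|\bx_i^\T\bu|\le t$. Both parts are centered. The first normalized sum has fourth moment at most $3t^4$, and the second has second moment at most $\psi(t)$.

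\medskip\noindent{\sc Step 1: The quadratic terms.}
We have $(\bw+\Jb\td)_\cS=(\bw-\bw^0)_\cS$ and $\EE\{(\xi_i-\xi_i^0)^2\mid\bx_i\}\le f_uh\,\EE|V|$. Thus $\EE\|(\bw+\Jb\td)_\cS\|_2^2=o(s/n)$. Also $\eta\,\EE\|\td\|_\Jb^2\le\eta s/(\kappa n)$.

\medskip\noindent{\sc Step 2: The thresholded terms.}
For $j\in\cS$, write $\tilde\delta_j=-\bu_j^\T\bw^0$ with $\bu_j=\Jb_{\cS\cS}^{-1}\be_j$. Then $\|\bu_j\|_\Jb^2\le1/\kappa$. For $j\notin\cS$, write $(\Jb\td)_j=-\bu_j^\T\bw^0$ with $\bu_j=\Jb_{\cS\cS}^{-1}\Jb_{\cS j}$. Then $\|\bu_j\|_\Jb^2\le J_{jj}\le\bar\kappa$, and $\Jb^2\preceq\bar\kappa\Jb$ gives
\[
\sum_{j\notin\cS}\|\bu_j\|_\Jb^2\le{\rm tr}\{\Jb_{\cS\cS}^{-1}(\Jb^2)_{\cS\cS}\}\le\bar\kappa s .
\]
So the two thresholded sums involving $\td$ have total expectation at most
\[
\frac Cn\sum_{j=1}^p\|\bu_j\|_\Jb^2\,\sup_{Y\in\mathcal U}\EE\{Y\one(Y>cL_n)\}=o(s/n).
\]

\medskip\noindent{\sc Step 3: The term $R_2(\td)$.}
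Let $\bdelta'$ be $\td$ with the summand $i=1$ removed, and put $N=\|\bdelta'\|_\Jb$. Then $\bdelta'$ is independent of $\bx_1$, and $|\bx_1^\T(\td-\bdelta')|\le X:=\|\bx_{1,\cS}\|_2^2/(\kappa n)$. By exchangeability and (C3),
\[
\EE R_2(\td)\le\EE(|\bx_1^\T\td|-t_0)_+\le\frac2{t_0}\,\EE\Big\{N^2\psi\Big(\frac{t_0}{2N}\Big)\Big\}+\EE\{X\one(X>t_0/2)\}.
\]
Expanding in the columns of $\Jb_{\cS\cS}^{-1/2}$ shows that $nN^2/s$ is at most an average of variables distributed as members of $\mathcal U$. Likewise, $\kappa nX/s$ is an average of the variables $x_{1j}^2$. Both are therefore uniformly integrable. As $s/n\to0$, both $N$ and $X$ tend to zero in probability. Hence the right side is $o(s/n)$, and it does not depend on $L$. \qed

\end{document}
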